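# Web Service Composition and Integrity Constraints: The Languages on Which Every Minimal-Change Semantics Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

When ontology axioms are read as integrity constraints, executing a web service is a belief update. Hoffmann, Bertoli, Helmert, and Pistore showed that Winslett's update makes plan checking $\Pi_2^p$-complete, one level above ordinary conformant planning. They avoided this cost by forbidding changes to existing facts. We ask whether another semantics, or another ontology language, permits such changes at no extra cost.

We first show that no way of choosing among minimal changes helps. Under every semantics that answers each satisfiable update with a nonempty set of inclusion-minimal changes, plan checking is $\Pi_2^p$-hard, already for propositional 3CNF constraints. Inference is likewise $\Pi_2^p$-hard for every update operator that satisfies the Katsuno–Mendelzon postulates and treats conjunctions of literals as STRIPS does.

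We then classify all finite constraint languages over all finite domains. We consider tasks of bounded arity whose effects may be conditional but never contradict the ontology. Either plan checking under Winslett's semantics is in coNP and length-bounded planning compiles into conformant planning, or plan checking is $\Pi_2^p$-hard under every minimal-change semantics. If axioms may connect newly created facts to old ones, the boundary is that of list constraint satisfaction. If they may not, it is a new decidable condition. Its easy side contains NP-hard languages, including taxonomies with partitions and arbitrary binary constraints on multi-valued fluents.

## 1. Introduction

Conformant planners such as Conformant-FF (Hoffmann & Brafman, 2006) rely on the fact that a SAT solver can find a counterexample to a plan. Web service composition (WSC) is a natural application for them, because services are described by inputs, outputs, preconditions, and effects. These descriptions, however, refer to an ontology whose axioms must hold in every state. An effect can therefore force further changes, and determining those changes is a belief update.

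Hoffmann, Bertoli, Helmert, and Pistore (2009) made the cost precise: with the update of Winslett (1988), checking a plan is $\Pi_2^p$-complete. They regain coNP for *forward effects*, which require two things:

1. Each effect literal mentions a newly created constant.
2. All literals of an axiom have the same variables.

They also argue that the choice of update operator hardly matters in this case. The drawback is that no existing fact can change. A service can issue a ticket but cannot cancel one.

There are two evident ways to look for something better. One is to replace Winslett's semantics, which is only one of many proposals. The other is to restrict the logical form of the axioms. We determine what can be gained by combining them.

Call a semantics a *minimal-change semantics* if it returns a result whenever the update is satisfiable, and never makes a set of changes of which a proper subset would do. It may count changes, give them positive weights, rank them, or break ties in any other way. It need not even be computable.

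Our first result is that one reduction establishes $\Pi_2^p$-hardness for all these semantics at once, within the original formalism of Hoffmann et al. (Theorem 2). The same construction applies to every operator that satisfies the postulates of Katsuno and Mendelzon (1991) and agrees with STRIPS on conjunctions of literals (Theorem 1). The classical lower bounds of Eiter and Gottlob (1992) concern particular operators. For update, their level of complexity turns out to follow from these general requirements alone.

Our second result consists of two dichotomies. Fix a finite set $\Gamma$ of relations over a finite domain, and build all axioms from these relations. Consider tasks of bounded arity whose effects never contradict the ontology. Call a task *separated* if it satisfies condition 2 above or creates no constants. On the easy side of each row of Table 1, plan checking under Winslett's semantics is in coNP. On the hard side, it is $\Pi_2^p$-hard under every minimal-change semantics.

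| Tasks | Easy side | Easy Boolean languages | Effects used on the hard side |
|---|---|---|---|
| All (Theorem 3) | $\Gamma$ is list-tractable | Horn, dual Horn, 2CNF, affine | Unconditional |
| Separated (Theorem 4) | $\Gamma$ is *tame* | Horn, dual Horn, lattice intervals, linear intervals | Conditional; unconditional ones suffice for clause languages, and for Winslett's semantics |

Table 1: The two dichotomies.

Tameness exploits the fact that the states before and after an action both satisfy the axioms. Minimality then depends only on what lies *between* two solutions. This can be easy to explore even when finding a solution is NP-hard. For example, a separated task may combine subsumption, disjointness, and partition axioms with changes to existing objects, and plan checking stays in coNP. If the parts of a partition are allowed to overlap, every minimal-change semantics becomes $\Pi_2^p$-hard.

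Section 2 supplies background. Section 3 defines the formalism and analyzes the general case. Section 4 treats separated tasks, and Section 5 derives the consequences for compilation. Sections 6 and 7 discuss related work and limitations. The longer proofs are sketched in the text and given in full in Appendix A.

## 2. Background

We draw on belief update and on constraint satisfaction, and recall what is needed from each.

### 2.1 Belief Update

For each finite set of propositional atoms, an update operator maps a belief $\psi$ and an update $\phi$ to a formula $\psi\circ\phi$. Of the eight postulates of Katsuno and Mendelzon (1991), we need six:

- (U1) $\psi\circ\phi\models\phi$.
- (U3) If $\psi$ and $\phi$ are satisfiable, then so is $\psi\circ\phi$.
- (U4) Equivalent arguments give equivalent results.
- (U5) $(\psi\circ\phi)\wedge\mu\models\psi\circ(\phi\wedge\mu)$.
- (U6) If $\psi\circ\phi\models\mu$ and $\psi\circ\mu\models\phi$, then $\psi\circ\phi\equiv\psi\circ\mu$.
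- (U8) $(\psi_1\vee\psi_2)\circ\phi\equiv(\psi_1\circ\phi)\vee(\psi_2\circ\phi)$.

We identify an assignment $s$ with the conjunction of its literals. Following Delgrande, Jin, and Pelletier (2008), we call an operator *sensible* if it handles literals as STRIPS does. That is, for every consistent, possibly empty conjunction $\kappa$ of literals, the only model of $s\circ\kappa$ is $s$ overwritten by $\kappa$.

### 2.2 Constraint Languages

A *constraint language* is a finite set $\Gamma$ of relations over a finite domain $D$, with $|D|\ge2$. A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves each relation when applied coordinatewise. The polymorphisms form a *clone*: they include the projections and are closed under composition.

The *indicator instance* of $\Gamma$ (Jeavons, Cohen, & Gyssens, 1997) has a variable $\omega_d$ for each $d\in D^3$. For every $k$-ary $R\in\Gamma$ and all $p,q,r\in R$, it has the constraint $R(\omega_{p_1q_1r_1},\dots,\omega_{p_kq_kr_k})$. Its solutions are exactly the ternary polymorphisms.

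A Boolean language is *Schaefer* if it is preserved by one of four operations: $\wedge$ (Horn), $\vee$ (dual Horn), majority (2CNF), or $x\oplus y\oplus z$ (affine).

**Fact 1 (Post, 1941; Schaefer, 1978)**

*(a) Satisfiability of constraints from a Schaefer language, together with unit clauses, is in P.*

*(b) If a Boolean clone contains none of the four operations, then each of its members depends on at most one argument.*

*(c) Any CNF can be rewritten in polynomial time as an equivalent, existentially quantified conjunction of 1-in-3 constraints, each stating that exactly one of three variables is true.*

An operation is *conservative* if it always returns one of its arguments. We call $\Gamma$ *list-tractable* if, for every two-element subset of $D$, some conservative polymorphism acts on that subset as one of the four operations. For Boolean languages, this is the same as being Schaefer.

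**Fact 2 (Bulatov, 2011)** *If $\Gamma$ is list-tractable, then satisfiability of $\Gamma$-constraints together with arbitrary unary constraints is in P.*

## 3. Formalizing WSC

We use the formalism of Hoffmann et al. (2009), generalized to finite-domain fluents, arbitrary relations, and conditional effects. The update semantics is left as a parameter.

### 3.1 Syntax

An *atom* is a fluent symbol applied to variables or constants. Ground atoms take values in $D$. A *literal* has the form $A\in L$, where $A$ is an atom and $L\subseteq D$. A *$\Gamma$-axiom* is the universal closure of $R(A_1,\dots,A_k)$, where $R\in\Gamma$ and the $A_i$ are atoms.

An *operator* has input variables, output variables, a precondition, and a set of effects. Each effect consists of a condition and a literal. The precondition and the conditions are conjunctions of literals that do not mention outputs. The operator is *simple* if all its effect conditions are empty. An *action* instantiates the variables of an operator with constants, using distinct constants for distinct outputs.

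A *$\Gamma$-task* consists of fluent symbols, a set $\Phi$ of $\Gamma$-axioms, operators, initial constants $C_0$, a conjunction $\phi_0$ of ground literals, and a goal. The goal is an existentially quantified conjunction of literals. All constants mentioned in the task belong to $C_0$.

A *clause relation* is $\{0,1\}^k$ with one tuple removed. The original formalism is the case of clause relations and simple operators.

### 3.2 Semantics

A *state* $s$ has a finite set $C_s\supseteq C_0$ of constants and assigns a value to each ground atom over $C_s$. Quantifiers range over $C_s$. The initial states are those with $C_s=C_0$ that satisfy $\Phi\wedge\phi_0$.

An action $a$ is *applicable* in $s$ if its inputs exist, its outputs do not, and its precondition holds. An inapplicable action leaves the state unchanged. For an applicable action, let $e$ be the conjunction of the effect literals whose conditions hold in $s$. A *candidate* is a state that satisfies $\Phi\wedge e$ and whose constants are $C_s$ and the outputs of $a$.

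Ground atoms over $C_s$ are *old*, and the other atoms of a candidate are *new*. We define

$$t'\le_s t\quad\text{iff}\quad t'(v)\in\{s(v),t(v)\}\text{ for every old atom }v.$$

We write $t'<_s t$ if, in addition, $t'$ and $t$ differ on an old atom. A candidate $t$ is *minimal* if there is no candidate $t'<_s t$. For Boolean fluents this is the order used by Hoffmann et al. For larger domains it is the same order, applied to the usual encoding with one proposition per value.

**Definition 1** *A* minimal-change semantics *assigns to every task, state $s\models\Phi$, and applicable action $a$ a set of minimal candidates, which is nonempty whenever a candidate exists.* Winslett's semantics *returns all minimal candidates.*

An *execution* of an action sequence starts in an initial state and moves, at each applicable action, to one of the states returned. The sequence is a *plan* if no execution meets an applicable action without candidates, and every execution ends in a goal state.

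A task is *consistent* if, under Winslett's semantics, no execution of any sequence meets an applicable action without candidates. This is the analogue of filtering out inconsistent operators, as Hoffmann et al. do for their compilation. Section 4.3 discusses the assumption.

We fix a bound, at least 1, on the arity of fluents and on the number of variables in an axiom, operator, or goal. By $\mathcal{WSC}(\Gamma)$ we denote the consistent $\Gamma$-tasks that respect this bound.

### 3.3 Belief Update

Definition 1 covers the update of Forbus (1989), its variants with positive weights, and all ways of breaking ties by priorities. For Boolean actions without outputs, it also follows from postulates.

**Lemma 1 (Postulates Imply Minimal Change)** *Assume a sensible operator that satisfies (U1), (U4), (U5), and (U6). Then every model of $s\circ\phi$ is a $\le_s$-minimal model of $\phi$.*

**Proof:** Let $t\models s\circ\phi$. By (U1), $t\models\phi$. Suppose that $t'\models\phi$ and $t'<_s t$. Let $\mu=t\vee t'$, and let $\kappa$ consist of the literals common to $t$ and $t'$.

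Wherever $t'$ differs from $t$, it agrees with $s$. Hence $s\circ\kappa\equiv t'$, which entails $\mu$. By (U1), $s\circ\mu\models\kappa$. So (U6) gives $s\circ\mu\equiv t'$. But $\phi\wedge\mu\equiv\mu$, so (U4) and (U5) give $t\models s\circ\mu$, a contradiction. □

Hoffmann et al. (2009, Section 4.3) assume that formulas over disjoint vocabularies can be updated separately. Together with the Katsuno–Mendelzon postulates, that assumption makes an operator sensible: split $s$ into its part on the atoms of $\kappa$ and the rest, and update the rest with *true*.

The known hardness proof for Winslett's update simulates a universal quantifier by the many incomparable results of a single update. A semantics that returns fewer results may discard the counterexample. We must therefore put the universally quantified variables into the old state. The difficulty is that the semantics is free to overwrite them. The next lemma prevents this.

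**Lemma 2 (Shielding)** *Assume a satisfiable CNF $F(X,Y)$, with $X=\{x_1,\dots,x_n\}$. One can construct in polynomial time a 3CNF $\Phi_F$ over $X$, an atom $on$, and disjoint sets $W_i^c$ of further atoms, for $1\le i\le n$ and $c\in\{0,1\}$, such that the following holds. For $\alpha\in\{0,1\}^n$, let $s_\alpha$ set $on$ to 0, $X$ to $\alpha$, all atoms of each $W_i^{\alpha_i}$ to 0, and all atoms of each $W_i^{1-\alpha_i}$ to 1. Then:*

*(a) Every $s_\alpha$ satisfies $\Phi_F$, and $\Phi_F\wedge on$ is satisfiable.*

*(b) If $F(\alpha,Y)$ is unsatisfiable, then no model of $\Phi_F\wedge on$ has $X=\alpha$.*

*(c) If $F(\alpha,Y)$ is satisfiable, then every $\le_{s_\alpha}$-minimal model of $\Phi_F\wedge on$ has $X=\alpha$.*

**Proof Sketch:** Each $x_i$ has two workspaces. The one selected by its value holds a model of $F$ and a time stamp. The other is all ones. The constraints ensure that the most recent workspace agrees with the current values of $X$, which gives (b).

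Suppose a model changes $x_i$. It must then flip every atom of $W_i^{\alpha_i}$, so any other content of that workspace is a smaller change. We can thus restore all changed $x_i$ and write a model of $F(\alpha,Y)$, with newer time stamps, into their workspaces. This gives (c). □

**Theorem 1 (Inference after an Update)** *Assume a sensible operator that satisfies (U1), (U3)–(U6), and (U8). It is $\Pi_2^p$-hard to decide whether $\psi\circ\phi\models\chi$, even if $\phi$ is a satisfiable 3CNF and $\psi$ and $\chi$ are 2CNFs.*

**Proof:** We reduce from the validity of $\forall X\exists Y F$, with $F$ in CNF. We may assume that $F$ is satisfiable, by adding one fresh universal variable to all its clauses.

Introduce atoms $g_1,\dots,g_n$. Let $\chi=\bigwedge_i(g_i\leftrightarrow x_i)$ and $\phi=\Phi_F\wedge on$. Let $\psi$ be the conjunction of $\chi$, $\neg on$, and the equivalences $v\leftrightarrow(x_i\ne c)$ for all $v\in W_i^c$. The models of $\psi$ are the states $s_\alpha$, extended by $g=\alpha$.

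By (U4) and (U8), these models are updated separately. By (U3) and Lemma 1, each yields a nonempty set of minimal models of $\phi$. These retain $g=\alpha$, since $g$ does not occur in $\phi$. By Lemma 2, all of them satisfy $\chi$ if $F(\alpha,Y)$ is satisfiable, and none does otherwise. □

The postulates alone would not suffice. Consider the operator that keeps a state if it satisfies $\phi$ and otherwise returns all models of $\phi$. It satisfies all eight postulates, but is not sensible. Here $\psi\circ\phi\models\chi$ iff $\psi\wedge\phi\models\chi$ and at least one of $\psi\models\phi$ and $\phi\models\chi$ holds. This is a coNP condition.

### 3.4 Computational Properties

We consider *plan checking* and *bounded plan existence*, where the length bound is given in unary. A class of tasks is called:

- *easy* if, under Winslett's semantics, these problems are in coNP and $\Sigma_2^p$, respectively;
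- *hard* for a semantics if, under that semantics, they are $\Pi_2^p$-hard and $\Sigma_3^p$-hard, respectively;
- *always hard* if it is hard for every minimal-change semantics.

Since arities are bounded, an execution and its ground axioms have polynomial size. We can guess an execution that misses the goal and verify everything except minimality in polynomial time. A class is therefore easy whenever minimality of a candidate can be tested in polynomial time. That test is always in coNP, so under Winslett's semantics the two problems are always in $\Pi_2^p$ and $\Sigma_3^p$.

**Theorem 2 (Clausal Ontologies)** *Assume a language $\Gamma$ of clause relations that is neither Horn nor dual Horn and contains a clause with at least three literals. Then $\mathcal{WSC}(\Gamma)$ is always hard, even with nullary fluents and simple operators without inputs or outputs.*

**Proof Sketch:** Such a language can express $\Phi_F$. The plan reads an unknown $\alpha$ from the initial state, establishes $s_\alpha$, makes $on$ true, and tests whether $X$ still equals $\alpha$. For plan existence, the planner chooses part of $\alpha$. □

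In particular, the theorem applies to 3CNF ontologies.

**Theorem 3 (Dichotomy for $\mathcal{WSC}(\Gamma)$)** *Assume a constraint language $\Gamma$. If $\Gamma$ is list-tractable, then $\mathcal{WSC}(\Gamma)$ is easy. Otherwise it is always hard, even with simple operators.*

**Proof Sketch:** Minimality reduces to polynomially many instances of the problem in Fact 2. If $\Gamma$ is not list-tractable, then it expresses $\Phi_F\wedge on$ with the help of auxiliary variables and unary constraints. We make the auxiliary variables properties of an output, so that they are not minimized, and impose the unary constraints as effects. □

## 4. Separated Tasks

The hardness proof of Theorem 3 uses axioms that connect old atoms to new ones. Without such axioms, more languages become easy. We define these languages, examine what they can express, and show that all others are always hard.

### 4.1 Tame Languages and Their Semantics

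**Definition 2** *A task is* separated *if, within each axiom, all atoms have the same set of variables, or if no operator has outputs. The separated tasks in $\mathcal{WSC}(\Gamma)$ form the class $\mathcal{WSC}|_{sep}(\Gamma)$.*

The first alternative is the second condition of forward effects. We drop the first condition, so effects may change any old atom. In a separated task, each ground axiom contains only old atoms or only new atoms.

To test whether a candidate is minimal, we try to take back some of its changes. We now describe what this means for one constraint.

A *move* is a pair $(d,d')$ of distinct values. Let $R\in\Gamma$ and $p,q\in R$, thought of as the tuples before and after an action. A position $i$ with $p_i\ne q_i$ has the move $(p_i,q_i)$. For a set $J$ of such positions, let $q^J$ be $q$ with the positions in $J$ reset to their values in $p$. For nonempty $J$, define the *face*

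$$R[p,q,J]=\{z\in\{0,1\}^J\mid q^{\{i\,:\,z_i=0\}}\in R\}.$$

Thus 1 means that a change is kept, and 0 that it is taken back. Every face contains the all-ones tuple. For a set $T$ of moves, let $\Gamma_T$ be the Boolean language of all faces $R[p,q,J]$ in which every position of $J$ has its move in $T$.

**Definition 3** *A nonempty set $T$ of moves is* linked *if the following holds for every nonempty proper subset $U\subset T$. There are $R\in\Gamma$, tuples $p,q\in R$, and a set $J$ of positions with moves in $T$, such that*

$$q^J\in R\quad\text{and}\quad q^{\{i\in J\,:\,(p_i,q_i)\in U\}}\notin R.$$

*We call $(R,p,q,J)$ a* witness *for $U$. The language $\Gamma$ is* tame *if $\Gamma_T$ is Schaefer for every linked $T$.*

Informally, $T$ is linked if constraints can force its moves to be taken back together. Singletons are always linked. Different linked sets may be Schaefer for different reasons. All objects in the definition range over finite sets, so tameness is decidable.

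**Lemma 3 (Testing Minimality)** *Assume a tame language $\Gamma$. Given a task in $\mathcal{WSC}|_{sep}(\Gamma)$, a state $s\models\Phi$, an applicable action, and a candidate $t$, one can decide in polynomial time whether $t$ is minimal.*

**Proof:** An old atom $v$ with $s(v)\ne t(v)$ has the move $(s(v),t(v))$. For a set $Z$ of such atoms, let $t^Z$ be $t$ with $Z$ reset to the values in $s$. No ground axiom or effect literal mixes old and new atoms. Hence $t$ is non-minimal iff $t^Z$ is a candidate for some nonempty $Z$.

Choose such a $Z$ inclusion-minimal, and let $T$ be the set of its moves. We claim that $T$ is linked. Let $U$ be a nonempty proper subset of $T$, and let $Z'$ consist of the atoms of $Z$ with moves in $U$. Then $Z'$ is a nonempty proper subset of $Z$, so $t^{Z'}$ is not a candidate. It does satisfy the effect, because each literal concerns one atom and holds in both $t$ and $t^Z$. So it violates a ground axiom $R(v_1,\dots,v_k)$, necessarily on old atoms.

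Let $p$ and $q$ be the tuples that $s$ and $t$ assign to this axiom. Both are in $R$. With $J=\{i\mid v_i\in Z\}$, we obtain a witness for $U$. This proves the claim.

It therefore suffices to search, for each of the constantly many linked sets $T$, for a suitable $Z$ with moves in $T$. Introduce a Boolean variable $z_v$ for each old atom $v$ whose move is in $T$. Each ground axiom containing such atoms becomes a constraint from $\Gamma_T$. Add $z_v=1$ whenever the effect excludes the value $s(v)$. For each $v$ in turn, test whether there is a solution with $z_v=0$. By Fact 1(a), this takes polynomial time. □

### 4.2 Modeling Power

The *interval* $R[p,q]$, for distinct $p,q\in R$, is the face in which $J$ contains all positions where $p$ and $q$ differ. It contains both the all-zeros and the all-ones tuple. We say that $\Gamma$ has *lattice intervals* if all its intervals are closed under $\wedge$ and $\vee$, and *linear intervals* if all are closed under $\oplus$.

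**Proposition 1 (Boolean Tame Languages)** *Over any domain, a language with lattice intervals or linear intervals is tame. A Boolean language is tame iff it is Horn, is dual Horn, has lattice intervals, or has linear intervals.*

The proof is in Appendix A. A useful special case arises when any two tuples of a relation differ in at most two positions. Its intervals then have at most two coordinates, and so they are lattices. The following kinds of axiom can therefore be combined freely:

- subsumption, disjointness, and all other two-literal clauses;
- "at most one" and "exactly one" constraints;
- partitions of a concept into disjoint subconcepts.

For the same reason, every set of binary relations over a finite domain is tame. These examples include 1-in-3 satisfiability and graph coloring. Reasoning in the ontology can thus be NP-complete while testing minimality is in P.

**Example 1** *Suppose that the tickets are partitioned into train tickets and flight tickets. This is the axiom*

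$$\forall x:\ R(\mathit{ticket}(x),\mathit{train}(x),\mathit{flight}(x)),\qquad R=\{000,110,101\}.$$

*A cancellation service has the effect $\neg\mathit{train}(x)$ on its input $x$, which forward effects do not allow. The relation $R$ is not Schaefer. Together with subsumption and disjointness, however, it forms a tame language.*

*Now allow combined tickets, by adding the tuple $111$ to $R$. The new relation is not Horn, and disjointness is not dual Horn. The interval from $000$ to $111$ contains $110$ and $101$, but neither their conjunction $100$ nor their sum $011$. So the language is no longer tame.*

With lattice intervals, Lemma 3 takes a particularly simple form. Draw an arc $u\to v$ between changed old atoms if some ground axiom cannot be satisfied by taking back changes so that $v$ is reset and $u$ is not. For one axiom, the permitted sets of kept changes include the empty and the full set, and are closed under union and intersection. They are therefore exactly the sets closed under its arcs. Consequently, a candidate is minimal iff every changed old atom is reachable from one whose old value the effect excludes.

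### 4.3 Computational Properties

**Theorem 4 (Dichotomy for $\mathcal{WSC}|_{sep}(\Gamma)$)** *Assume a constraint language $\Gamma$.*

*(a) If $\Gamma$ is tame, then $\mathcal{WSC}|_{sep}(\Gamma)$ is easy.*

*(b) Otherwise it is always hard, even with nullary fluents and without outputs.*

*(c) If the tasks in (b) are further restricted to simple operators, they remain hard for Winslett's semantics. If $\Gamma$ consists of clause relations, they remain always hard.*

**Proof Sketch:** Part (a) follows from Lemma 3. For (b), take a linked set $T$ such that $\Gamma_T$ is not Schaefer. Represent a Boolean variable by one fluent for each move in $T$, and tie these fluents together with the witnesses. This simulates $\Gamma_T$-constraints and preserves the order on solutions.

The indicator instance of $\Gamma_T$ then yields an update whose candidates are the models of $F(\alpha,Y)$, plus one candidate that changes everything. That candidate is minimal only if it is the only one, so the semantics has no relevant choice. For (c), Winslett's nondeterminism can replace the conditional effects that supply $\alpha$. Clause languages are covered by Theorem 2. □

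**Corollary 1 (No Better Semantics)** *Assume a constraint language $\Gamma$. If plan checking in $\mathcal{WSC}(\Gamma)$ is in coNP under some minimal-change semantics, then it is in coNP under Winslett's. The same holds for $\mathcal{WSC}|_{sep}(\Gamma)$.*

**Proof:** On the easy side there is nothing to show. On the hard side, the premise implies $\Pi_2^p=\mathrm{coNP}$, and plan checking under Winslett's semantics is in $\Pi_2^p$. □

We finally comment on consistency. For list-tractable languages it need not be assumed, since Fact 2 also decides whether a candidate exists. For simple operators, the existence of a candidate depends only on the action and the number of existing constants, because constants mentioned in neither the task nor the action are interchangeable. Polynomially many NP queries therefore settle it in advance. So for separated tasks with a tame language and simple operators, plan checking under Winslett's semantics is in $\mathrm P^{\mathrm{NP}}$ even without the assumption.

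## 5. Compilation to Initial State Uncertainty

Hoffmann et al. compile their *strictly forward effects* into conformant planning. The dichotomies determine the languages for which a compilation exists when the plan length is bounded. By a *conformant task* we mean a propositional task without axioms or outputs. Its actions are deterministic, and only its initial state is uncertain.

**Theorem 5 (Compilation)** *Assume a class on the easy side of Theorem 3 or Theorem 4. A task in the class and a unary bound $\ell$ can be translated in polynomial time into a conformant task and a unary bound $\ell'$. The former has a plan of length at most $\ell$ under Winslett's semantics iff the latter has a plan of length at most $\ell'$, and plans can be translated back in polynomial time.*

*For the always hard classes of these theorems, no such translation exists under any minimal-change semantics, unless $\Sigma_2^p=\Sigma_3^p$.*

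**Proof:** Up to renaming constants outside $C_0$, an action sequence of length at most $\ell$ can be encoded by a bit string $U$ of polynomial length. Its executions can likewise be encoded by strings $V$. On the easy side, minimality can be tested in polynomial time. So we can construct a circuit that accepts $(U,V)$ iff $U$ encodes an action sequence and $V$ does not encode an execution of it that misses the goal.

The compiled task leaves $V$ unspecified initially. A counter, represented by one atom per step, forces a fixed order of steps. The first steps let the planner choose the bits of $U$. Each later step evaluates a gate, and has one action for each combination of input values. The goal requires that all steps are complete and the output gate is true. Take $\ell'$ to be the number of actions. The goal can be guaranteed exactly by choosing a $U$ that encodes a plan.

For the second claim, bounded plan existence for conformant tasks is in $\Sigma_2^p$, whereas it is $\Sigma_3^p$-hard on the hard side. □

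This compilation is generic, and we make no claim about its practical efficiency. For lattice intervals, the reachability test of Section 4.2 is a more natural basis for a SAT encoding.

## 6. Related Work

Eiter and Gottlob (1992) and Liberatore (2000) determine the complexity of many individual operators. In particular, the coNP bound for Winslett's update on Horn formulas is due to Eiter and Gottlob. Creignou, Pichler, and Woltran (2018) study particular revision operators on 2CNF. The lower bounds we know of for whole classes of operators are of a different kind. Nebel (1998) derives NP-hardness and coNP-hardness from revision postulates. Delgrande et al. (2008) show that no sensible update operator has results of polynomial size unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Neither result places inference at the second level of the polynomial hierarchy.

Lemma 2 combines two older ideas. Making everything true, so that any witness is a smaller change, is the saturation technique familiar from Eiter and Gottlob's reductions. Ordering writes by labels of bounded size is the purpose of bounded time stamps in distributed computing (Israeli & Li, 1993). We need labels whose correctness can be checked two at a time, and construct them directly.

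The closest classifications are those of Kirousis and Kolaitis (2003, 2004) for minimal Boolean models, refined by Durand, Hermann, and Nordh (2012). Nordh and Jonsson (2004) study the problem algebraically, also over larger domains. In those works the direction of minimization is fixed. Here it is determined by an arbitrary solution of the same constraints, which leads to moves and linked sets. Our faces generalize the relations that Kirousis and Kolaitis obtain by substituting zeros, and the Winslett part of Theorem 4(c) parallels their hardness result. Our use of the indicator instance without projecting away variables is in the spirit of weak bases (Schnoor & Schnoor, 2008).

Behrisch, Hermann, Mengel, and Salzer (2019) also start from a given solution, but minimize Hamming distance. For exactly-one constraints, our reachability test resembles the adjacency criteria for set partitioning polytopes (Balas & Padberg, 1972).

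Other approaches change the role of the axioms. Derived predicates (Thiébaux, Hoffmann, & Nebel, 2005) cannot occur in effects. Causal theories (McCain & Turner, 1995) may leave a satisfiable update without a result. Dependence-based updates (Herzig & Rifi, 1999) permit non-minimal changes. Borgwardt, Nhu, and Röger (2025) compile planning with DL-Lite ontologies under coherence update into classical planning, using open-world states. These approaches fall outside Definition 1. Theorem 2 shows that, for general clausal ontologies, some such departure is necessary to check plans in coNP, unless the polynomial hierarchy collapses.

## 7. Discussion

The extra cost of planning with integrity constraints does not come from the particular choice of Winslett's operator. For every finite constraint language, either that operator already permits plan checking in coNP, or every minimal-change semantics is $\Pi_2^p$-hard. For separated tasks, the easy side reaches beyond the languages with tractable satisfiability, and it allows services to change existing objects.

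One case is not settled. For separated tasks over a non-tame language that is not a clause language, our proof of hardness for *all* semantics uses conditional effects. With simple operators we prove hardness only for Winslett's semantics, and we do not know whether another semantics can do better there.

Our upper bounds concern plan checking and bounded planning. With outputs, unbounded plan existence is undecidable even without axioms (Hoffmann et al., 2009). On the practical side, the natural next step is to add the reachability test to a conformant planner and evaluate it on ontologies with partitions.

## Appendix A. Proofs

### A.1 Shielding

**Proof of Lemma 2.** We first describe the contents of the workspaces, and then encode them by clauses.

*Records.* A *record* is a tuple $\rho=(\xi,\beta,P_0,P_1,P_2,P_3)$. Here $\xi$ and $\beta$ are assignments to $X$ and $Y$, and the $P_k$ are subsets of $\{0,\dots,n^3\}$, stored as bit vectors. The record is *valid for $(i,c)$* if

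$$F(\xi,\beta)\text{ holds},\quad \xi_i=c,\quad |P_0|=1,\quad |P_k|\le n^k\ \ (k=1,2,3),\quad P_0\cap P_3=\emptyset.$$

Let $\rho$ be placed at index $i$ and $\rho'$ at index $j\ne i$. We say that $\rho$ *covers* $\rho'$ if

$$\xi_j=\xi'_j\quad\text{and}\quad P'_k\subseteq P_{k+1}\ \text{ for }k=0,1,2.$$

Two records are *compatible* if at least one covers the other. A *system for $\alpha$* consists of pairwise compatible records at the indices $1,\dots,n$, where the record at $i$ is valid for $(i,\alpha_i)$. A *partial system* satisfies the same requirements on a subset of the indices.

*Claim 1. If there is a system for $\alpha$, then $F(\alpha,Y)$ is satisfiable.*

For each pair of indices, choose one direction in which covering holds. This defines a tournament. Suppose that $\rho$ covers $\rho'$, $\rho'$ covers $\rho''$, and $\rho''$ covers $\rho$. Then $P_0\subseteq P''_1\subseteq P'_2\subseteq P_3$, contradicting validity. So the tournament has no directed triangle and is a linear order. Its greatest record, at index $i$ say, covers all others. It has $\xi_i=\alpha_i$ by validity, and $\xi_j=\alpha_j$ for $j\ne i$ by covering. Hence $F(\alpha,\beta)$ holds.

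*Claim 2. If $F(\alpha,\beta)$ holds, then every partial system for $\alpha$ extends to a system for $\alpha$.*

Fill the missing indices one at a time. The new record has the assignments $\alpha$ and $\beta$. For $k=0,1,2$, its set $P_{k+1}$ is the union of the sets $P_k$ of all records already present, so $|P_{k+1}|\le n^{k+1}$. There are $n^3+1$ numbers available, so we can choose a singleton $P_0$ disjoint from $P_3$. The new record is valid and covers all records already present.

*Encoding.* The statement that $\rho$ covers $\rho'$ is a conjunction of polynomially many two-literal clauses, each with one bit of $\rho$ and one bit of $\rho'$. By distributivity, compatibility at indices $i<j$ is a conjunction of polynomially many conditions

$$f(\rho)\vee f'(\rho'),\tag{$*$}$$

where $f$ and $f'$ are disjunctions of at most two literals.

The workspace $W_i^c$ contains two atoms $w,\bar w$ for each bit of a record, intended to hold the bit and its complement. It also contains one atom for each gate of a circuit over these atoms, built from binary AND and OR gates. The circuit computes validity for $(i,c)$, and all functions from $(*)$ that are applied at index $i$. Such a circuit can be constructed in polynomial time, since negations can be pushed to the inputs.

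Write $idle$ for the literal $x_i\ne c$. For each workspace $W_i^c$, the formula $\Phi_F$ contains:

1. $idle\to v$, for every $v\in W_i^c$;
2. $on\to w\vee\bar w$ and $w\wedge\bar w\to idle$, for every bit;
3. the clauses of $v\leftrightarrow v'\wedge v''$ or $v\leftrightarrow v'\vee v''$, for every gate $v$ with inputs $v',v''$;
4. $on\to v$, for the gate $v$ that computes validity.

For all $i<j$, all $c,c'\in\{0,1\}$, and every condition $(*)$ for $i$ and $j$, it also contains:

5. $on\to v\vee v'$, where $v\in W_i^c$ computes $f$ and $v'\in W_j^{c'}$ computes $f'$.

Each clause has at most three literals.

Assume $on=1$. An idle workspace must be all ones. It then satisfies its own clauses, as well as all clauses of type 5 in which it takes part. A workspace that is not idle holds a record by clauses 2. Its gates have the correct values by clauses 3, and the record is valid by clause 4. Clauses 5 state that these records are compatible. Thus the models of $\Phi_F\wedge on$ with $X=\alpha$ correspond bijectively to the systems for $\alpha$.

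*Parts (a) and (b).* In $s_\alpha$ we have $on=0$, the idle workspaces are all ones, and the others are all zeros. All clauses hold. Claim 2, applied to a model of $F$ and the empty partial system, shows that $\Phi_F\wedge on$ is satisfiable. Part (b) is Claim 1.

*Part (c).* Let $F(\alpha,\beta)$ hold, and let $t$ be a model of $\Phi_F\wedge on$ such that $K=\{i\mid t(x_i)\ne\alpha_i\}$ is nonempty. The records of $t$ outside $K$ form a partial system for $\alpha$. Extend it by Claim 2, and let $t'$ be the corresponding model.

At indices outside $K$, the models $t'$ and $t$ agree. Let $i\in K$. On $x_i$ and on $W_i^{1-\alpha_i}$, the model $t'$ agrees with $s_\alpha$. On $W_i^{\alpha_i}$, the state $s_\alpha$ is all zeros and $t$ is all ones, so every value of $t'$ agrees with one of them. Hence $t'<_{s_\alpha}t$, and $t$ is not minimal. □

### A.2 A Common Form for the Reductions

For bookkeeping atoms we use two fixed values of $D$, written 0 and 1. Two observations will be used repeatedly.

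First, an old atom that occurs in no axiom does not interact with the other atoms. In a minimal candidate it keeps its value, unless the effect excludes that value. Second, suppose that an action without outputs assigns specific values to some atoms, and that overwriting $s$ with them satisfies $\Phi$. Then the overwritten state is the only minimal candidate.

A *tester* for a satisfiable CNF $F(X,Y)$ consists of:

- axioms, and nullary *input atoms* $g_1,\dots,g_n$ that occur in no axiom or effect literal;
- an initial state that satisfies the axioms and is fully specified except for the input atoms;
- a list of *steps*, each a set of operators without input variables and with mutually exclusive preconditions.

A *run on $\alpha$* starts with $g=\alpha$. At each step it applies the applicable operator and moves to any minimal candidate. We require that a candidate always exists. The run *fails* if no operator of the current step is applicable, and *succeeds* if it completes all steps.

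We further require that all runs on $\alpha$ succeed if $F(\alpha,Y)$ is satisfiable, and that some run on $\alpha$ fails otherwise. The tester is *exact* if, in the latter case, all runs on $\alpha$ fail.

**Lemma 4 (Testers)** *Assume that testers with $\Gamma$-axioms and within the arity bound can be constructed in polynomial time. Then $\mathcal{WSC}(\Gamma)$ is hard for Winslett's semantics. If the testers are exact, it is always hard. The reduction adds no axioms, outputs, effect conditions, or fluents of positive arity.*

**Proof:** Consider a formula $\exists X'\forall X''\exists Y F$, with $F$ in CNF. As in Theorem 1, we may assume that $F$ is satisfiable. Take a tester for $F$, with $X=X'\cup X''$.

For each variable of $X'$, prepend a *choice step*. It has two operators with empty preconditions, which set the corresponding input atom to 0 and to 1. Number all steps $1,\dots,m$, and add counter atoms $pc_0,\dots,pc_m$, of which only $pc_0$ is initially 1. Each operator of step $k$ additionally requires $pc_{k-1}=1$, and sets $pc_{k-1}=0$ and $pc_k=1$. Initially, each input atom may be 0 or 1. The goal is $pc_m=1$.

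If inapplicable actions are ignored, every execution is a prefix of the choice steps followed by a run. So the task is consistent. Applicability in the choice steps depends only on the counter. Hence a given action sequence makes the same choice $\alpha'$ for $X'$ in all its executions.

Suppose that $\forall X''\exists Y F$ holds for $\alpha'$. List the actions choosing $\alpha'$, followed by one action for each operator of the tester, in the order of the steps. Every execution of this sequence is a successful run. So it is a plan under every minimal-change semantics, and its length is at most the number of operators.

Suppose instead that a sequence chooses an $\alpha'$ with an extension $\alpha$ for which $F(\alpha,Y)$ is unsatisfiable. Under Winslett's semantics, some execution follows a prefix of a failing run and misses the goal. If the tester is exact, then every execution with the input $\alpha$ misses the goal, and every minimal-change semantics has at least one such execution. A sequence that does not complete the choice steps also misses the goal.

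This proves $\Sigma_3^p$-hardness of bounded plan existence. For $X'=\emptyset$, the listed sequence is a plan iff $\forall X\exists Y F$ is valid. This proves $\Pi_2^p$-hardness of plan checking. □

### A.3 The General Case

**Proof of Theorem 2.** First allow all clauses with at most three literals. Take the axioms $\Phi_F$, the initial state $s_{(0,\dots,0)}$, and the following steps.

- *Load.* For each $i$ there is a step with two operators, one for each $c\in\{0,1\}$. The operator for $c$ requires $g_i=c$. It sets $x_i$ to $c$, all of $W_i^c$ to 0, and all of $W_i^{1-c}$ to 1.
- *Trigger.* A single operator sets $on$ to 1.
- *Compare.* For each $i$ there is a step with two operators without effects. They require $g_i=x_i=0$ and $g_i=x_i=1$, respectively.

By Lemma 2(a), each load step simply overwrites the state, so a run on $\alpha$ reaches $s_\alpha$. The trigger has a candidate. By Lemma 2(b) and (c), this is an exact tester.

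Now let $\Gamma$ be as in the theorem. It has a clause with at least two positive literals, one with at least two negative literals, and one with at least three literals. Add two atoms that are fixed to 0 and 1, both initially and by the trigger's effect. Substituting them for surplus literals yields $u\vee v$, $\neg u\vee\neg v$, and some three-literal clause.

Use the two binary clauses to give each atom of $\Phi_F$ a complementary atom, which the initial state and the load steps set accordingly. The three-literal clause then expresses every clause of $\Phi_F$, with repeated arguments where necessary. An atom changes iff its complement does, so the order on candidates is unaffected. Lemma 4 completes the proof. □

**Proof of Theorem 3.** Let $\Gamma$ be list-tractable. A candidate $t$ is non-minimal iff, for some old atom $v$ with $s(v)\ne t(v)$, the following constraints have a solution: the ground axioms, the effect, $v=s(v)$, and $u\in\{s(u),t(u)\}$ for all old $u$. By Fact 2, this can be tested in polynomial time.

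Now suppose that $\Gamma$ is not list-tractable, and let $\{0,1\}\subseteq D$ denote a subset on which the definition fails. The restrictions of the conservative polymorphisms to this subset form a Boolean clone without any of the four operations. Its members are idempotent, so by Fact 1(b) they are projections.

Add to the indicator instance the unary constraints $\omega_{d_1d_2d_3}\in\{d_1,d_2,d_3\}$. We call the result the *gadget*. Its solutions are the conservative ternary polymorphisms. Therefore its solutions project onto the 1-in-3 relation on $(\omega_{100},\omega_{010},\omega_{001})$, and onto Boolean disequality on $(\omega_{100},\omega_{011})$.

Let $\phi=\Phi_F\wedge on$, and make each variable $v$ of $\phi$ a nullary fluent. All other gadget variables below are unary fluents applied to a single variable $y$.

For each $v$, use a copy of the gadget to state that $v$ differs from a new atom $v^*(y)$. Express $\phi$ in terms of the complements $v^*(y)$, rewrite it by Fact 1(c), and implement each 1-in-3 constraint by another copy of the gadget. Delete any $\Gamma$-constraint whose only atom is a nullary $v$. Such a constraint holds for both $v=0$ and $v=1$, because both values extend to solutions of the gadget. Each remaining $\Gamma$-constraint mentions $y$. Their universal closures are the axioms.

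Take $C_0=\emptyset$, and use the initial values and the load and compare steps from the proof of Theorem 2. While no constant exists, the axioms are vacuous, so loading again produces $s_\alpha$. The trigger now has the output $y$. Its effect consists of all the unary constraints of the gadgets.

The restrictions of its candidates to the variables of $\phi$ are exactly the models of $\phi$. All other gadget atoms are new and do not enter the order. So minimal candidates restrict to $\le_{s_\alpha}$-minimal models of $\phi$. By Lemma 2 the tester is exact, and Lemma 4 applies. □

### A.4 Separated Tasks

**Proof of Proposition 1.** Every face is obtained from an interval by fixing some coordinates to 1 and deleting them. This preserves idempotent polymorphisms. So with lattice intervals all faces are Horn, and with linear intervals all are affine. In both cases $\Gamma$ is tame.

Let $D=\{0,1\}$, and write ${\uparrow}=(0,1)$ and ${\downarrow}=(1,0)$.

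Suppose that $\Gamma$ is Horn. If $q$ and $q^J$ are in $R$, then resetting only the ${\uparrow}$-positions of $J$ gives $q\wedge q^J$, which is in $R$. So $\{{\uparrow},{\downarrow}\}$ is not linked. Moreover, $\Gamma_{\{\uparrow\}}$ is Horn and $\Gamma_{\{\downarrow\}}$ is dual Horn. Hence $\Gamma$ is tame. The dual Horn case is symmetric.

Conversely, let $\Gamma$ be tame but neither Horn nor dual Horn. Take $p,q\in R$ with $p\wedge q\notin R$, and let $J$ contain all positions where they differ. This is a witness for $U=\{{\uparrow}\}$. A failure of closure under $\vee$ similarly gives a witness for $\{{\downarrow}\}$. So $\{{\uparrow},{\downarrow}\}$ is linked, and one of the four operations preserves all intervals. There are three cases.

- It is $\wedge$ or $\vee$. The interval $R[q,p]$ is obtained by complementing every tuple of $R[p,q]$, so both operations preserve all intervals.
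- It is majority. Using the all-zeros or all-ones tuple as one argument gives closure under $\wedge$ and $\vee$.
- It is $x\oplus y\oplus z$. Using the all-zeros tuple as one argument gives closure under $\oplus$. □

**Proof of Theorem 4.** Part (a) follows from Lemma 3 and the guess-and-check argument of Section 3.4. For the other parts, fix a linked set $T$ such that $\Gamma_T$ is not Schaefer, and a witness for each nonempty proper subset of $T$.

*Simulating Boolean constraints.* Let $\Psi$ be a conjunction of $\Gamma_T$-constraints. Introduce a nullary fluent $z_\tau$ for each variable $z$ of $\Psi$ and each $\tau\in T$. Also introduce a nullary fluent $k_{d,d'}$ for each $(d,d')\in D^2$.

Let the state $s$ give $z_{(d,d')}$ and $k_{d,d'}$ the value $d$. Let the effect $e_0$ require

$$z_{(d,d')}\in\{d,d'\}\qquad\text{and}\qquad k_{d,d'}=d'.$$

To *implement* a face $R[p,q,J]$ on Boolean variables $(z^i)_{i\in J}$, use the axiom with relation $R$ whose $i$-th argument is $z^i_{(p_i,q_i)}$ for $i\in J$, and $k_{p_i,q_i}$ otherwise. In $s$, its arguments form the tuple $p$, so the axiom holds.

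Let $\Phi$ implement every constraint of $\Psi$. In addition, for every variable $z$ and every chosen witness $(R,p,q,J)$, let it implement $R[p,q,J]$ with all $z^i$ equal to $z$.

Consider an assignment satisfying $e_0$. For a variable $z$, let $U$ be the set of moves $\tau$ for which $z_\tau$ has its value from $s$. If $U$ is a nonempty proper subset of $T$, then the witness axiom for $U$ is violated. If $U=\emptyset$ or $U=T$, then all witness axioms for $z$ hold, since their arguments form $q$ or $q^J$. Read these two cases as $z=1$ and $z=0$.

With this reading, the models of $\Phi\wedge e_0$ correspond bijectively to the models of $\Psi$, and $\le_s$ becomes the coordinatewise order. The conditions $z=0$ and $z=1$ are literals on any one of the fluents $z_\tau$. We can therefore work with $\Psi$, using $s$ as the initial state and including $e_0$ in the effect of the first step.

*The basic relation.* By Fact 1(b), every ternary polymorphism of $\Gamma_T$ is a constant, a projection, or a negated projection. The constant 1 is a polymorphism, since every face contains the all-ones tuple. Hence the indicator instance of $\Gamma_T$ has exactly four solutions with $\omega_{111}=1$: the constant 1 and the three projections.

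Let $one$ be a variable that the first step sets to 1. Write $\Omega(r;u,v,w;\bar u,\bar v,\bar w)$ for the indicator instance with $\omega_{111}$ replaced by $one$, and with the seven arguments substituted, in order, for

$$\omega_{000};\quad\omega_{100},\ \omega_{010},\ \omega_{001};\quad\omega_{011},\ \omega_{101},\ \omega_{110}.$$

Given $one=1$, this holds in exactly two situations:

- all seven arguments are 1;
- $r=0$, exactly one of $u,v,w$ is 1, and $\bar u,\bar v,\bar w$ are their complements.

*Part (b).* By Fact 1(c), after enlarging $Y$ we may assume that $F$ is a conjunction of 1-in-3 constraints. We may also assume that every variable occurs in it, by adding constraints with two fresh variables. Give each variable $v$ a partner $\bar v$, and add one variable $r$.

Let $\Psi$ contain $\Omega(r;u,v,w;\bar u,\bar v,\bar w)$ for each constraint of $F$ on $(u,v,w)$. Its models with $one=1$ are the all-ones assignment, and the assignments with $r=0$ that encode a model of $F$ together with its complement.

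The tester has two steps. The first has the effects $e_0$ and $one=1$. In addition, it sets $x_i=1$ on the condition $g_i=1$, and $\bar x_i=1$ on the condition $g_i=0$. The second step requires $r=0$.

On input $\alpha$, the candidates of the first step are the all-ones assignment and the encodings of the models of $F$ with $X=\alpha$. If such a model exists, then the all-ones assignment is not minimal, so every minimal candidate has $r=0$. Otherwise every candidate has $r=1$. The tester is exact, and Lemma 4 gives (b).

*Part (c), Winslett's semantics.* Write $O(u,v,m)$ for $\Omega(m;u,v,m;u,v,one)$. Inspecting the four solutions shows that, given $one=1$,

$$O(u,v,m)\quad\text{holds iff}\quad u\vee v\ \text{ and }\ m=u\wedge v.$$

Add a variable $zero$, and variables $h_i,\bar h_i,m_i,\bar m_i$ for each $i$. Extend $\Psi$ by

$$O(h_i,\bar h_i,zero),\qquad O(x_i,\bar h_i,m_i),\qquad O(\bar x_i,h_i,\bar m_i).$$

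The first step now has only the unconditional effects $e_0$, $one=1$, and $zero=0$.

In every candidate, $h_i$ and $\bar h_i$ are complementary. So candidates with different values of $h=(h_1,\dots,h_n)$ are incomparable. Fixing $h=\alpha$ restricts $x_i$ and $\bar x_i$ exactly as the conditional effects did in (b). The variables $m_i$ and $\bar m_i$ are monotone functions of the others, so they do not affect the order. Hence a minimal candidate with $h=\alpha$ and $r=1$ exists iff $F(\alpha,Y)$ is unsatisfiable.

Add an atom $\mathit{skip}$, initially 0 and occurring in no axiom. For each $i$, append a step with four simple operators, one for each value of $(g_i,h_i)$. Those with $g_i\ne h_i$ set $\mathit{skip}$ to 1. The final step has two operators. One requires $\mathit{skip}=1$, and the other requires $\mathit{skip}=0$ and $r=0$.

A run on $\alpha$ fails iff its first step yields $h=\alpha$ and $r=1$. So this is a tester, and Lemma 4 gives hardness for Winslett's semantics.

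*Part (c), clause languages.* By Proposition 1, a non-tame language of clause relations is neither Horn nor dual Horn. It also contains a clause with at least three literals, because relations of arity at most two have lattice intervals. Theorem 2 applies, and the tasks it constructs are separated. □
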